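\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Rank-one Matrix Sensing without Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In rank-one matrix sensing, an unknown positive definite matrix $A_\star\in\R^{n\times n}$ is observed through numbers $x^\top A_\star x$. Qin, Song and Zhang \cite{qsz23} dropped the usual low-rank assumption and asked only for a matrix that nearly agrees with $A_\star$ on $m$ given vectors. Their algorithm takes all $m$ values as input, and they left open spectral approximation from measurements alone. We study how many measurements these two tasks need.

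For any vectors $u_1,\dots,u_m$, we show that $O(n\delta^{-2}\log m)$ adaptive measurements give, in polynomial time, a matrix $A\succeq0$ with $u_i^\top Au_i=(1\pm\delta)u_i^\top A_\star u_i$ for every $i$. The bound does not depend on the spectrum of $A_\star$ or on the angles between the $u_i$. It is optimal: the complexity is $\Theta(\min\{m,n^2,n\delta^{-2}\log m\})$. Deterministic algorithms and non-adaptive algorithms both need $\Omega(\min\{m,n^2\})$ measurements. For spectral approximation on $m$ given subspaces of dimension $k$, the complexity is $\min\{mk^2,n^2,n\delta^{-2}(k+\log m)\}$ up to a factor $O(\log^*n)$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Matrix sensing asks us to learn a matrix $A_\star\in\R^{n\times n}$ from few scalar measurements. In the rank-one version, a measurement is a number $x^\top A_\star x$. It may be a variance in covariance sketching, an outcome probability in state tomography, or a squared distance in metric learning. Qin, Song and Zhang \cite{qsz23} separate two questions:
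\begin{itemize}
\item {\bf Q1. Compression:} how few well-chosen measurements are enough?
\item {\bf Q2. Reconstruction:} how much computation turns them into a matrix?
\end{itemize}

For matrices of rank $r$, the answer to {\bf Q1} is $\Theta(nr)$ \cite{cz15,ccg15,krt17}. At full rank this gives no compression. The starting point of \cite{qsz23} is that applications such as distance embedding need less than recovery: it is enough to match $A_\star$ on a list of vectors $u_1,\dots,u_m$. That paper studies {\bf Q2} for this goal, with nearly orthogonal $u_i$ and with all $m$ values supplied. It also considers spectral approximation, which it obtains only from an oracle for $A\mapsto A_\star^{-1/2}AA_\star^{-1/2}$.

We address {\bf Q1} for both goals. They are the two ends of the following problem.

\begin{problem}[Approximate matrix sensing with designed measurements]\label{prob:main}
We are given $\delta\in(0,1)$ and subspaces $V_1,\dots,V_m\subseteq\R^n$ of dimension at most $k$, where $1\le k\le n$. A positive definite matrix $A_\star$ is unknown. In one measurement we choose any $x\in\R^n$ and observe $x^\top A_\star x$. Find a symmetric matrix $A$ such that
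\begin{align}\label{eq:goal}
|v^\top Av-v^\top A_\star v|\le\delta\cdot v^\top A_\star v\qquad\forall v\in V_1\cup\dots\cup V_m .
\end{align}
Let $\Q(n,m,k,\delta)$ be the least number of measurements with which a randomized adaptive algorithm succeeds with probability $2/3$ on every instance.
\end{problem}

Three comments relate this to \cite{qsz23}. For $k=1$ and $V_i=\mathrm{span}(u_i)$, Eq.~\eqref{eq:goal} is their \emph{measure approximation}, with relative in place of additive error. For $k=n$, it is their \emph{spectral approximation} $(1-\delta)A_\star\preceq A\preceq(1+\delta)A_\star$. Finally, as {\bf Q1} allows, the vectors that we measure may differ from the vectors on which we are tested.

Consider $k=1$. One can use $m$ measurements, or learn all of $A_\star$ with $n(n+1)/2$. On the other hand, the Johnson--Lindenstrauss lemma \cite{jl84} shows that some matrix of rank $O(\delta^{-2}\log m)$ is a valid answer, so the answer has only $O(n\delta^{-2}\log m)$ parameters. The usual construction of that matrix multiplies by $A_\star^{1/2}$, which is a nonlinear function of the entire unknown. We show that a constant number of measurements per parameter is nevertheless enough.

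Our contributions are these:
\begin{itemize}
\item We give a polynomial-time algorithm for measure approximation with the optimal number of measurements. It tolerates adversarial relative noise of order $\delta/n$.
\item We extend it to spectral approximation on subspaces, using no oracle other than the measurements.
\item We prove lower bounds for all $n,m,k$, and we show that adaptivity and randomness are both necessary.
\end{itemize}

The main technical step is to learn a preconditioner that fits all $m$ test vectors while almost none of their values are known. We do this by reweighting, with feedback from a Gibbs sampler. The procedure is invariant under changes of basis, which is why no condition number appears.

Our main results follow. Here $\delta_0>0$ is an absolute constant.

\begin{theorem}[Measure approximation; from Theorems~\ref{thm:measure} and~\ref{thm:lower}]\label{thm:intro1}
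For all $n\ge1$, $m\ge2$ and $\delta\le\delta_0$,
\[
\Q(n,m,1,\delta)=\Theta\big(\min\{m,\ n^2,\ n\delta^{-2}\log m\}\big).
\]
Deterministic algorithms and non-adaptive algorithms need $\Omega(\min\{m,n^2\})$ measurements (Appendix~\ref{sec:necessary}).
\end{theorem}

For example, take $N$ points in $\R^n$ under an unknown Mahalanobis metric, and let the $u_i$ be their differences. With $O(n\delta^{-2}\log N)$ measurements, Theorem~\ref{thm:measure} finds a linear map into $O(\delta^{-2}\log N)$ Euclidean dimensions that preserves all $\binom N2$ distances up to $1\pm\delta$.

\begin{theorem}[Spectral approximation; from Theorems~\ref{thm:spectral} and~\ref{thm:lower}]\label{thm:intro2}
Let $\ell=k+\log m$. For all $n,m,k$ and $\delta\le\delta_0$,
\[
\Omega\big(\min\{mk^2,\ n^2,\ n\ell\delta^{-2}\}\big)\le\Q(n,m,k,\delta)\le O\big(\min\{mk^2,\ n^2,\ n\ell(\delta^{-2}+\log^*n)\}\big).
\]
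\end{theorem}

The upper bounds $O(mk^2)$ and $O(n^2)$ come from measuring $A_\star$ exactly on each $V_j$ or on $\R^n$. The two sides of Theorem~\ref{thm:intro2} match when $\delta^{-2}\ge\log^*n$. We do not know whether the term $\log^*n$ can be removed. The algorithm for subspaces also takes time exponential in $k$, and we have not optimized any constants.

\section{Related Work}

\paragraph{Matrix Sensing}
Recovery from rank-one measurements is well understood under structural assumptions such as low rank \cite{zjd15,cz15,ccg15,krt17}. Amsel et al.\ \cite{aac25} approximate a matrix from a finite family $\mathcal F$ with $O(\log|\mathcal F|)$ such measurements. Their error is in Frobenius norm, which does not control a small value $u^\top A_\star u$ to relative accuracy. Measurements $x^\top Ay$ have also been studied as a general query model \cite{rwz20,nsw22}, and Ye and Chang \cite{yc25} use quadratic measurements for stochastic diagonal estimation.

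\paragraph{Sketching Quadratic Forms}
The closest work in its goal is by Andoni et al.\ \cite{ack16}. They show that a positive semidefinite matrix has a sketch of $\wt\Theta(n\delta^{-2})$ bits that answers each fixed query, while answering all queries takes $\Omega(n^2)$ bits. Their sketch is computed from the whole matrix. Theorem~\ref{thm:intro1} shows that, for tests known in advance, the cost of acquiring the matrix can be as small as the cost of storing it. Shadow tomography \cite{aar18} has a similar aim, with additive error and with copies of a quantum state as the resource.

\paragraph{Gaussian Sampling}
If $A_\star$ has condition number $\kappa$, polynomial approximation samples from $N(0,A_\star^{-1})$ with $\wt O(\min\{\sqrt\kappa,n\})$ matrix-vector products \cite{cdl23}. One more product gives a sample from $N(0,A_\star)$. This solves the case $k=1$ with $\wt O(n\sqrt\kappa\,\delta^{-2}\log m)$ measurements, which is no better than $n^2$ once $\kappa\ge n^2$. We know of no earlier bound below $\min\{m,n^2\}$ for arbitrary instances. We use the Gaussian Gibbs sampler, whose description by products of projections is classical \cite{gs89,ami96}. Its mean follows randomized coordinate descent, whose rate is governed by the trace \cite{ll10}.

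\paragraph{Sampling and Reweighting}
When all values $u_i^\top A_\star u_i$ are known, the preconditioner that we need exists by the Kiefer--Wolfowitz theorem \cite{kw60}. To learn it, we combine the leave-one-out bound on leverage scores of Cohen et al.\ \cite{clm15} with weight doubling, as in Clarkson's algorithm \cite{cla95} and boosting \cite{fs97}. Those methods can check which constraints are violated, whereas we cannot afford to. Our main lower bound uses Gaussian priors, a standard tool in information-based complexity \cite{tww88}.

\section{Preliminary}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_\star=(x^\top A_\star x)^{1/2}$. Unmarked norms are Euclidean or operator norms, and $W^+$ is the pseudoinverse of $W$. Logarithms are natural and $\log^*$ is the iterated logarithm. Running time counts real arithmetic operations and random draws. Throughout,
\[
\epsilon:=10^{-3}.
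\]
Since $4x^\top A_\star x'=\|x+x'\|_\star^2-\|x-x'\|_\star^2$, a bilinear form costs two measurements and a product $A_\star x$ costs $2n$.

\subsection{Frames}

\begin{definition}
A \emph{frame} is a matrix $W\in\R^{n\times s}$ whose columns satisfy $\|w_a\|_\star=1$. They need not span $\R^n$. For $v\in\R^n$, let
\[
h_W(v):=\min\{\|c\|^2:Wc=v\}.
\]
Thus $h_W(v)=\|W^+v\|^2$ on the span of $W$, and $h_W(v)=\infty$ elsewhere.
\end{definition}

Computing $h_W$ takes no measurements. We use two standard identities.

\begin{fact}\label{fact:h}
Let $h=h_W(v)$ and $\beta>0$. Then $h\le\beta$ if and only if $vv^\top\preceq\beta WW^\top$. Also $v^\top(WW^\top+vv^\top)^+v=h/(1+h)$, read as $1$ when $h=\infty$.
\end{fact}

\subsection{Nets and Gaussian vectors}

The tools in this subsection can be found in \cite[Chapters 4, 5 and 7]{ver18}.

\begin{fact}\label{fact:net}
The unit sphere of a $k$-dimensional Euclidean space has a $\rho$-net of size at most $(1+2/\rho)^k$. The maximum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net. The maximum absolute value of a quadratic form is at most twice its maximum on a $1/4$-net.
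\end{fact}

\begin{fact}\label{fact:gauss}
\begin{enumerate}
\item An $r\times r$ standard Gaussian matrix $Z$ satisfies $\Pr[\|Z\|>6\sqrt r]\le e^{-8r}$.
\item There is a constant $c_0\in(0,1)$ with the following property. If $\phi_1,\dots,\phi_M$ have norms in $[1/2,1]$ and pairwise distances at least $1/2$, and $g\sim N(0,I)$, then
\[
\Pr\Big[\max_i|\langle\phi_i,g\rangle|\le c_0\sqrt{\log(4M)}\Big]\le1/4 .
\]
\end{enumerate}
\end{fact}

For $M$ above an absolute constant, Part 2 is Sudakov's inequality followed by concentration of the $1$-Lipschitz maximum. For the remaining $M$, it holds because $\langle\phi_1,g\rangle$ has bounded density.

\section{Technique Overview}

\paragraph{Measure approximation.}
Let $b_i=\|u_i\|_\star^2$. Suppose that a frame $W$ with $O(n)$ columns satisfies $h_W(u_i)\le b_i$ for every $i$. The matrix $B=W^\top A_\star W+I$ may have condition number of order $n$. However, its trace is $O(n)$ and $B\succeq I$. So the Gibbs sampler for $N(0,B^{-1})$ decorrelates in $O(n)$ steps of two measurements each. If $x$ is a sample and $c=W^+u_i$, then $c^\top Bx$ has variance $b_i+h_W(u_i)$. The second term is known and is at most $b_i$. Hence $O(\delta^{-2}\log m)$ samples determine every $b_i$.

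\paragraph{Learning the frame.}
Draw $O(n)$ test vectors from any distribution and normalize them. The resulting frame fits most of that distribution. We want to raise the weight of the vectors that it does not fit, but recognizing them seems to require $b_i$. We show that one Gibbs sample compares $b_i$ with $h_W(u_i)$ for all $i$ at once, with a small constant error probability for each $i$. Reweighting tolerates these errors. After $O(\log m)$ iterations, the average of the frames fits every test vector.

\paragraph{Spectral approximation.}
We would like to use a net of each $V_j$ as test vectors. The net must be fine in the unknown norm $\|\cdot\|_\star$, so we first learn that norm roughly on each $V_j$. For this we rerun the frame algorithm with test vectors in the kernels of its earlier samples. We measure the quality of a rough norm by a log-determinant. One phase brings this quantity from any value to $\log k+O(1)$, and each later phase replaces it by its logarithm plus a constant.

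\paragraph{Lower bound.}
We perturb the identity by Gaussian blocks of side about $\delta^{-2}(k+\log m)$. After too few measurements, many separated tests retain almost all of their variance, and one of them deviates by more than $\delta$.

\section{Gibbs sampling on a frame}\label{sec:gibbs}

Fix a frame $W$ with $s$ columns. Let $G=W^\top A_\star W$ and $B=G+I$. All diagonal entries of $B$ equal $2$. We analyze one sample in Lemma~\ref{lem:probe} and an average of samples in Lemma~\ref{lem:average}.

\subsection{Algorithm}

Start from $x_0=0\in\R^s$. At step $t$, draw $a_t\in[s]$ uniformly and $\xi_t\sim N(0,1)$ independently, and set
\begin{align}\label{eq:gibbs}
x_t\gets x_{t-1}+\Big(\frac{\xi_t}{\sqrt2}-\frac{(Bx_{t-1})_{a_t}}2\Big)e_{a_t}.
\end{align}
Since $(Bx)_a=w_a^\top A_\star(Wx)+x_a$, a step costs two measurements, and reading all of $Bx$ costs $2s$.

Let $z_t=B^{1/2}x_t$, and let $p_a=B^{1/2}e_a/\sqrt2$, which is a unit vector. Define the projection $\Pi_t=I-p_{a_t}p_{a_t}^\top$ and the product $P_{t,r}=\Pi_t\cdots\Pi_{r+1}$. Then Eq.~\eqref{eq:gibbs} becomes
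\begin{align}\label{eq:white}
z_t=\Pi_tz_{t-1}+\xi_tp_{a_t}.
\end{align}

\begin{claim}\label{cla:chain}
Given the indices $(a_t)$, we have $z_t\sim N(0,I-P_{t,0}P_{t,0}^\top)$. For every fixed $\psi$ and $t\ge r$,
\[
\E\|P_{t,r}^\top\psi\|^2\le e^{-(t-r)/(2s)}\|\psi\|^2 .
\]
\end{claim}
\begin{proof}
The first statement follows by induction from
$\Pi_t(I-PP^\top)\Pi_t+p_{a_t}p_{a_t}^\top=I-(\Pi_tP)(\Pi_tP)^\top$.
For the second,
\[
\E\|\Pi_t\psi\|^2=\|\psi\|^2-\frac{\psi^\top B\psi}{2s}\le\Big(1-\frac1{2s}\Big)\|\psi\|^2,
\]
and the factors $\Pi_t$ are independent.
\end{proof}

\subsection{Analysis of One Sample}

\begin{lemma}[Probe]\label{lem:probe}
The \emph{probe} $y:=A_\star Wx_{16s}$ costs $O(s+n)$ measurements. For each fixed $v\ne0$:
\begin{enumerate}
\item Given the indices, $v^\top y$ is a centered Gaussian with variance at most $\|v\|_\star^2$.
\item If $h_W(v)\le\|v\|_\star^2/2$, then $\Pr[|v^\top y|<\epsilon\|v\|_\star]\le3\epsilon$.
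\end{enumerate}
\end{lemma}
\begin{proof}
We have $v^\top y=\psi^\top z_{16s}$ with $\psi=B^{-1/2}W^\top A_\star v$. By Claim~\ref{cla:chain}, the conditional variance is $\|\psi\|^2-\|P_{16s,0}^\top\psi\|^2$. With $F=A_\star^{1/2}W$,
\[
\|\psi\|^2=v^\top A_\star^{1/2}F(F^\top F+I)^{-1}F^\top A_\star^{1/2}v\le\|v\|_\star^2 .
\]
This proves Part 1.

For Part 2, let $c=W^+v$. Then
\[
\|\psi\|^2=c^\top G(G+I)^{-1}Gc\ge c^\top(G-I)c=\|v\|_\star^2-h_W(v)\ge\|v\|_\star^2/2,
\]
where the first step uses $v=Wc$ and the second uses $\lambda^2/(1+\lambda)\ge\lambda-1$. By Claim~\ref{cla:chain} and Markov's inequality, $\|P_{16s,0}^\top\psi\|^2\le\|\psi\|^2/2$ except with probability $2e^{-8}<\epsilon$. On this event the variance is at least $\|v\|_\star^2/4$. A standard Gaussian lies in $[-2\epsilon,2\epsilon]$ with probability at most $2\epsilon$.
\end{proof}

\subsection{Convergence for multiple samples}

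\begin{lemma}[Average]\label{lem:average}
Reading $Bx_{2s},Bx_{4s},\dots,Bx_{2sK}$ along one chain costs $O(sK)$ measurements. For a fixed $c\ne0$, let
\[
\nu=c^\top Bc,\qquad Y(c)=\Big(\frac1K\sum_{j=1}^K(c^\top Bx_{2sj})^2\Big)^{1/2}.
\]
Then $\E(Y(c)-\sqrt\nu)^2\le12\nu/K$.
\end{lemma}
\begin{proof}
Let $\psi=B^{1/2}c$, so that $c^\top Bx_t=\psi^\top z_t$ and $\|\psi\|^2=\nu$. Take an independent $g\sim N(0,I)$ and put $z_t'=z_t+P_{t,0}g$. This sequence also obeys Eq.~\eqref{eq:white}. Given the indices, it is jointly Gaussian, with $z_t'\sim N(0,I)$ and $\E[z_t'z_r'^\top]=P_{t,r}$ for $t\ge r$.

Let $Y'$ be the root mean square of the variables $\psi^\top z'_{2sj}$, and let $C_{ij}$ be their conditional covariances. Claim~\ref{cla:chain} and Cauchy--Schwarz give $\E C_{ij}^2\le\nu^2e^{-|i-j|}$. Hence
\[
\E(Y'-\sqrt\nu)^2\le\frac1\nu\E(Y'^2-\nu)^2=\frac2{\nu K^2}\sum_{i,j}\E C_{ij}^2\le\frac{5\nu}K,
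\]
where the second step uses $C_{jj}=\nu$ and the identity $\mathrm{Cov}(X^2,X'^2)=2\,\mathrm{Cov}(X,X')^2$ for centered jointly Gaussian variables. By the triangle inequality,
\[
\E(Y(c)-Y')^2\le\frac1K\sum_{j=1}^K\E\|P_{2sj,0}^\top\psi\|^2\le\frac\nu K\sum_{j\ge1}e^{-j}\le\frac\nu K .
\]
Combining the two bounds with $(a+b)^2\le2a^2+2b^2$ proves the lemma.
\end{proof}

\section{Learning a frame by reweighting}\label{sec:frame}

We allow the test vectors to change over time, because Section~\ref{sec:spectral} needs this. There are $M$ \emph{players}. At the start of iteration $t$, player $i$ names a nonzero vector $v_{t,i}$, which may depend on the earlier iterations. The algorithm then produces a frame $W_t$ and a probe $y_t$. We say that iteration $t$ \emph{serves} a vector $v$ if
\begin{align}\label{eq:serve}
h_{W_t}(v)\le\|v\|_\star^2/2\qquad\text{and}\qquad|v^\top y_t|\ge\epsilon\|v\|_\star .
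\end{align}

\begin{theorem}[Serving every player]\label{thm:frame}
Algorithm~\ref{alg:frame} uses $O(nT)$ measurements. With probability at least $1-2Me^{-T/50}$, every player $i$ has at least $0.9T$ iterations $t$ that serve $v_{t,i}$.
\end{theorem}

\subsection{Algorithm}

The algorithm cannot evaluate Eq.~\eqref{eq:serve}, since it does not know $\|v\|_\star$. It uses the test on Line~\ref{ln:test}, which needs no further measurements. An iteration costs $s$ measurements for the frame and $O(s+n)$ for the probe, so $O(n)$ in all.

\begin{algorithm}[ht]
\caption{Learning Frames by Reweighting.}\label{alg:frame}
\begin{algorithmic}[1]
\Procedure{Frames}{$M$ players, $T$}\Comment{Theorem~\ref{thm:frame}}
\State $s\gets\epsilon^{-4}n$, and $f_i\gets0$ for $i\in[M]$
\For{$t=1\to T$}
\State Receive $v_{t,i}$ and set $\pi_i\gets2^{f_i}/\sum_j2^{f_j}$ for $i\in[M]$
\State Draw $i_1,\dots,i_s$ independently from $\pi$
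\State $W_t\gets$ the frame with columns $v_{t,i_a}/\|v_{t,i_a}\|_\star$
\State $y_t\gets$ a probe for $W_t$\Comment{Lemma~\ref{lem:probe}}
\For{$i\in[M]$}
\If{$\epsilon\,(v_{t,i}^\top y_t)^2<h_{W_t}(v_{t,i})$}\label{ln:test}
\State $f_i\gets f_i+1$\Comment{Player $i$ \emph{fails}; otherwise it \emph{passes}}
\EndIf
\EndFor
\EndFor
\State\Return $(W_t,y_t)_{t\in[T]}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of One Iteration}

\begin{lemma}[One iteration]\label{lem:one}
Condition on the history before iteration $t$. Then:
\begin{enumerate}
\item $\sum_i\pi_i\Pr[i\text{ fails}]\le5\epsilon$.
\item For each $i$, $\Pr[i\text{ passes and }v_{t,i}\text{ is not served}]\le3\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both the test and Eq.~\eqref{eq:serve} are invariant under scaling $v$. So we may assume that all named vectors have $\|v\|_\star=1$.

{\bf Part 1.} Draw one more player from $\pi$ and call its vector $w_0$. The vectors $w_0,w_1,\dots,w_s$ are independent and identically distributed. Their leverage scores $w_a^\top(\sum_{b=0}^sw_bw_b^\top)^+w_a$ sum to at most $n$. By symmetry and Fact~\ref{fact:h}, $h=h_{W_t}(w_0)$ satisfies $\E[h/(1+h)]\le n/(s+1)$. Markov's inequality gives
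\[
\Pr[h>\epsilon^3]\le\frac{1+\epsilon^3}{\epsilon^3}\cdot\frac n{s+1}\le2\epsilon .
\]
If $h\le\epsilon^3$, then failing requires $|w_0^\top y_t|<\epsilon$. Given $w_0$ and $W_t$, this has probability at most $3\epsilon$ by Part 2 of Lemma~\ref{lem:probe}.

{\bf Part 2.} Condition also on $W_t$, and let $h=h_{W_t}(v_{t,i})$. If $h\le1/2$, Part 2 of Lemma~\ref{lem:probe} applies directly. If $h>1/2$, passing requires $(v_{t,i}^\top y_t)^2\ge1/(2\epsilon)$. By Part 1 of Lemma~\ref{lem:probe} and Markov's inequality, this has probability at most $2\epsilon$.
\end{proof}

\subsection{Convergence for multiple iterations}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
We use only that both bounds in Lemma~\ref{lem:one} are at most $0.01$. Let $\Phi_t=\sum_i2^{f_i}$ after iteration $t$. Part 1 gives $\E[\Phi_t\mid\text{history}]\le1.01\,\Phi_{t-1}$, so $\E\Phi_T\le M\cdot1.01^T$.

Let $f_i'$ count the iterations in which player $i$ passes without being served. Part 2 gives $\E\sum_i2^{f_i'}\le M\cdot1.01^T$. By Markov's inequality, the probability that some $f_i$ or $f_i'$ reaches $T/20$ is at most
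\[
2M\,(1.01/2^{1/20})^T\le2Me^{-T/50}.
\]
Otherwise player $i$ is unserved in at most $f_i+f_i'\le T/10$ iterations.
\end{proof}

\section{Measure approximation}\label{sec:measure}

\begin{theorem}[Measure approximation]\label{thm:measure}
Let $u_1,\dots,u_m\in\R^n$ be nonzero and let $\delta,\zeta\in(0,1/2)$. Algorithm~\ref{alg:measure} uses $O(n\delta^{-2}\log(m/\zeta))$ measurements and $\poly(n,m,\delta^{-1},\log\zeta^{-1})$ time. With probability at least $1-\zeta$, it returns $A\succeq0$ of rank $O(\delta^{-2}\log(m/\zeta))$ such that
\[
|u_i^\top Au_i-u_i^\top A_\star u_i|\le\delta\cdot u_i^\top A_\star u_i\qquad\forall i\in[m].
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Matrix Sensing with Measure Approximation.}\label{alg:measure}
\begin{algorithmic}[1]
\Procedure{Sense}{$\{u_i\}_{i\in[m]},\delta,\zeta$}\Comment{Theorem~\ref{thm:measure}}
\State $\gamma\gets\delta/10$, $T\gets\lceil50\log(6m/\zeta)\rceil$, $K\gets\lceil5000/\gamma^2\rceil$
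\State Run \textsc{Frames} for $T$ iterations, where player $i$ always names $u_i$
\State Write $H:=\frac1T\sum_tW_tW_t^\top$ as $\sum_ar_ar_a^\top$ with at most $n$ nonzero vectors $r_a$
\State $W\gets$ the frame with $\lceil\|r_a\|_\star^2\rceil$ copies of $r_a/\|r_a\|_\star$ for each $a$
\State Run $O(\log(m/\zeta))$ independent chains on $W$, each with $K$ readings\Comment{Lemma~\ref{lem:average}}
\State $c_i\gets W^+u_i$, and $\wh b_i\gets$ the median of $Y(c_i)^2-\|c_i\|^2$ over the chains
\State Find $X\succeq0$ with $|u_i^\top Xu_i-\wh b_i|\le3\gamma\wh b_i$ for all $i$\label{ln:fit}
\State\Return $X^{1/2}S^\top SX^{1/2}$ for a Johnson--Lindenstrauss matrix $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $b_i=\|u_i\|_\star^2$ and $s=\epsilon^{-4}n$.

{\bf The frame.} Each $W_t$ has $s$ columns, so $\sum_a\|r_a\|_\star^2=\tr[A_\star H]=s$. Thus $W$ has at most $s+n$ columns, and $WW^\top\succeq H$. The number of measurements now follows from Theorem~\ref{thm:frame} and Lemma~\ref{lem:average}.

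With probability at least $1-\zeta/3$, each $u_i$ is served in $0.9T$ iterations. In each of them, $W_tW_t^\top\succeq2u_iu_i^\top/b_i$ by Fact~\ref{fact:h}. Hence $WW^\top\succeq H\succeq u_iu_i^\top/b_i$. By Fact~\ref{fact:h} again,
\[
Wc_i=u_i\qquad\text{and}\qquad\|c_i\|^2\le b_i\qquad\forall i\in[m].
\]

{\bf The estimates.} Let $\nu_i=c_i^\top Bc_i=b_i+\|c_i\|^2\le2b_i$. By Lemma~\ref{lem:average}, each chain has $|Y(c_i)-\sqrt{\nu_i}|\le\gamma\sqrt{\nu_i}/6$, except with probability $12\cdot36/5000<0.1$. On this event,
\[
\big|Y(c_i)^2-\|c_i\|^2-b_i\big|=|Y(c_i)^2-\nu_i|\le\frac\gamma6\Big(2+\frac\gamma6\Big)\cdot2b_i\le0.7\gamma b_i .
\]
By Hoeffding's inequality and a union bound, all the medians satisfy $|\wh b_i-b_i|\le\gamma b_i$, except with probability $\zeta/3$.

{\bf The matrix.} This step uses no measurements. Restrict to the span of $W$, and choose coordinates in which $WW^\top=I$. Then $\|u_i\|^2=\|c_i\|^2\le b_i$ and $\tr[A_\star]\le s+n$. Every $X$ with $A_\star\preceq X\preceq A_\star+\gamma I$ has trace at most $s+2n$, and it satisfies
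\[
|u_i^\top Xu_i-\wh b_i|\le2\gamma b_i\le3\gamma\wh b_i .
\]
So the feasible set of Line~\ref{ln:fit}, cut off at trace $s+2n$, has radius $O(n)$ and contains a Frobenius ball of radius $\gamma/2$. The ellipsoid method finds a feasible point in polynomial time.

A scaled Gaussian matrix $S$ with $O(\gamma^{-2}\log(m/\zeta))$ rows preserves all $\|X^{1/2}u_i\|^2$ up to $1\pm\gamma$, except with probability $\zeta/3$ \cite{jl84}. The total distortion $(1\pm\gamma)^2(1\pm3\gamma)$ lies within $1\pm\delta$.
\end{proof}

Appendix~\ref{sec:noise} proves the same theorem for measurements with relative error $O(\delta/n)$.

\section{Spectral approximation on subspaces}\label{sec:spectral}

\begin{theorem}[Spectral approximation]\label{thm:spectral}
Problem~\ref{prob:main} can be solved with probability $2/3$ using
\[
O\big(n(k+\log m)(\delta^{-2}+\log^*n)\big)
\]
measurements and $2^{O(k)}\poly(n,m,\delta^{-1})$ time.
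\end{theorem}

Let $k'=\lceil k+\log m\rceil+k_0$, where $k_0$ is a large constant. If $k'\ge n$, we measure the whole matrix. Otherwise we enlarge each $V_j$ to dimension $k'$ and rename $k'$ as $k$. So in this section
\[
\dim V_j=k,\qquad m\le e^k,\qquad k\ge k_0 .
\]

Let $E$ be a positive definite quadratic form on $V_j$. Write $\|\cdot\|_\star^2$ in an $E$-orthonormal basis of $V_j$, and let $\mu_1\le\dots\le\mu_k$ be its eigenvalues. Define
\[
\Gamma(E):=\frac1k\sum_{d=1}^k\log\mu_d,\qquad\Psi(E):=\frac1k\sum_{d=1}^k\log\frac{\mu_1+\dots+\mu_d}{\mu_d}.
\]
We call $E$ a \emph{minorant} if $E(v)\le\|v\|_\star^2$ on $V_j$. Our aim is a minorant with $\Gamma(E)=O(1)$ on every subspace.

\subsection{Algorithm}\label{sec:phase}

A \emph{phase} takes positive definite forms $E_j$ on $V_j$ and returns new forms $E_j'$. It runs \textsc{Frames} for $T=1000k$ iterations. There is one player for every triple
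\[
(j,R,g)\qquad\text{with}\qquad j\in[m],\quad R\subseteq[T],\quad|R|<k,\quad g\in\{\pm1\}^k .
\]
At iteration $t$, this player forms the nonzero subspace
\[
U_t(j,R)=\{v\in V_j:v^\top y_r=0\text{ for all }r\in R\text{ with }r<t\}.
\]
It takes an $E_j$-orthonormal basis $q_1,\dots,q_d$ of $U_t(j,R)$, by a fixed rule that depends only on $E_j$ and this subspace. It then names $v_g=\sum_{a\le d}g_aq_a$. The phase returns
\[
E_j'(v)=\frac1{16T}\sum_{t=1}^T(v^\top y_t)^2\qquad(v\in V_j).
\]
The set $R$ is a guess of the iterations that will be useful for $V_j$. The algorithm never has to find out which guess is right. A phase costs $O(nk)$ measurements.

The full algorithm starts from the Euclidean forms and runs $O(\log^*k)$ phases. It gives up if a form becomes singular. It then draws $e^{O(k)}$ uniform points from each ellipsoid $\{v\in V_j:E_j(v)\le4\}$, and calls \textsc{Sense} on all these points with accuracy $\delta/2$ and $\zeta=0.1$.

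\subsection{Analysis of One Phase}

\begin{lemma}[Progress of one phase]\label{lem:phase}
There is an absolute constant $C$ such that, with probability at least $1-2e^{-k}$, every $E_j'$ is a positive definite minorant and
\[
\Gamma(E_j')\le C+\log k-\Psi(E_j).
\]
\end{lemma}
\begin{proof}
{\bf Upper bound on $E_j'$.} Fix $v$ with $\|v\|_\star=1$. Part 1 of Lemma~\ref{lem:probe} gives $\E[\exp((v^\top y_t)^2/4)\mid\text{history}]\le\sqrt2$. Hence
\[
\Pr\Big[\sum_t(v^\top y_t)^2>4T\Big]\le2^{T/2}e^{-T}\le e^{-T/2}.
\]
Take a union bound over a $1/2$-net of the $\|\cdot\|_\star$-unit sphere of each $V_j$. By Fact~\ref{fact:net}, we get $E_j'(v)\le\|v\|_\star^2$ on every $V_j$, except with probability $m5^ke^{-T/2}\le e^{-k}$.

{\bf Choosing $k$ iterations.} The number of players is $M\le e^k\,2^k\,(eT/k)^k\le e^{10k}$. So the conclusion of Theorem~\ref{thm:frame} holds except with probability $2e^{-10k}\le e^{-k}$. Assume that it holds, and fix $j$.

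Call iteration $t$ \emph{productive for $R$} if it serves the vector of player $(j,R,g)$ for at least $4/5$ of all $g$. This property depends on $R$ only through $R\cap[t-1]$. Each player is unserved in at most $T/10$ iterations. Averaging over $g$ shows that every $R$ with $|R|<k$ has at least $T/2$ productive iterations.

Now start from $R=\emptyset$ and scan $t=1,\dots,T$. Add $t$ to $R$ when it is productive for the current $R$, and stop when $|R|=k$. Suppose that the scan ended with $|R|<k$. Then the productive iterations for the final $R$ would be exactly its elements. This is impossible, since $|R|<T/2$. So the scan selects $k$ iterations $t_1<\dots<t_k$.

{\bf Lower bound on the determinant.} Use $E_j$-orthonormal coordinates on $V_j$, and let $\mu_1\le\dots\le\mu_k$ be the eigenvalues that define $\Gamma(E_j)$. Let $\bar y_t\in\R^k$ represent the functional $v\mapsto v^\top y_t$. At iteration $t_i$, the subspace $U_{t_i}(j,\{t_1,\dots,t_{i-1}\})$ is the orthogonal complement of $\bar y_{t_1},\dots,\bar y_{t_{i-1}}$. Let $q_1,\dots,q_d$ be its chosen basis, and put $\sigma=\sum_a\|q_a\|_\star^2$.

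For uniform signs $g$, we have $\E_g\|v_g\|_\star^2=\sigma$ and $\E_g\|v_g\|_\star^4\le3\sigma^2$. The squared distance of $\bar y_{t_i}$ from the span of the earlier selected vectors is
\begin{align*}
\sum_{a=1}^d(q_a^\top y_{t_i})^2
=&~\E_g(v_g^\top y_{t_i})^2\\
\ge&~\epsilon^2\E_g\big[\|v_g\|_\star^2\cdot{\bf1}_{v_g\text{ is served}}\big]\\
\ge&~\epsilon^2\big(1-\sqrt{3/5}\big)\sigma\\
\ge&~\frac{\epsilon^2}5(\mu_1+\dots+\mu_d).
\end{align*}
The second step uses Eq.~\eqref{eq:serve}. The third applies Cauchy--Schwarz to the unserved signs, which have probability at most $1/5$. The last holds because the trace on a $d$-dimensional subspace is at least the sum of the $d$ smallest eigenvalues.

These distances are positive, so $d=k-i+1$ by induction. Their product is the Gram determinant of the selected vectors. Therefore
\[
\det\Big(\sum_{t=1}^T\bar y_t\bar y_t^\top\Big)\ge\det\Big(\sum_{i=1}^k\bar y_{t_i}\bar y_{t_i}^\top\Big)\ge\Big(\frac{\epsilon^2}5\Big)^k\prod_{d=1}^k(\mu_1+\dots+\mu_d).
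\]
In the same coordinates, $\|\cdot\|_\star^2$ has determinant $\prod_d\mu_d$. Dividing gives $\Gamma(E_j')\le\log(80T/\epsilon^2)-\Psi(E_j)$, and $T=1000k$.
\end{proof}

\subsection{Technical Claims}

\begin{claim}\label{cla:entropy}
Every positive definite form has $\Psi(E)\ge0$. If $E$ is a minorant, then
\[
\Psi(E)\ge\log k-3-\log(1+\Gamma(E)).
\]
\end{claim}
\begin{proof}
Each term of $\Psi$ is nonnegative. For a minorant, all $\mu_d\ge1$. Group the eigenvalues by the value $i=\lfloor\log\mu_d\rfloor\ge0$, and let $k_i$ be the size of group $i$. If $\mu_d$ is the $r$-th smallest member of its group, then $\mu_1+\dots+\mu_d\ge r\mu_d/e$. Hence
\[
\Psi(E)\ge-1+\frac1k\sum_i\log(k_i!)\ge-2+\frac1k\sum_ik_i\log k_i=\log k-2-\mathcal H,
\]
where $\mathcal H$ is the entropy of the distribution $(k_i/k)_{i\ge0}$. This distribution has mean at most $L=\Gamma(E)$. Under that constraint the geometric distribution maximizes entropy, so
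\[
\mathcal H\le\log(1+L)+L\log(1+1/L)\le1+\log(1+L).\qedhere
\]
\end{proof}

\begin{claim}\label{cla:randomnet}
Let $E$ be a minorant on $V_j$ with $\Gamma(E)\le L_0$, where $L_0$ is a constant. Draw $e^{C'k}$ uniform points from $\mathcal E=\{v\in V_j:E(v)\le4\}$, where $C'$ is large in terms of $L_0$. With probability at least $1-e^{-2k}$, the normalized points form a $1/4$-net of the $\|\cdot\|_\star$-unit sphere of $V_j$.
\end{claim}
\begin{proof}
All distances are in $\|\cdot\|_\star$. Take a $1/16$-net of the sphere with at most $33^k$ points. The ellipsoid $\mathcal E$ contains the ball of radius $2$, and its volume is $e^{k\Gamma(E)/2}$ times that of this ball. So the ball of radius $1/16$ around a net point lies in $\mathcal E$ and fills at least a fraction $32^{-k}e^{-kL_0/2}$ of it.

For large $C'$, all these balls contain a sample with the stated probability. Every unit vector is then within $1/8$ of a sample, and so within $1/4$ of its normalization.
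\end{proof}

\subsection{Convergence for multiple phases}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
By Lemma~\ref{lem:phase} and Claim~\ref{cla:entropy}, the first phase returns minorants with $\Gamma\le C+\log k$, whatever $A_\star$ is. Each later phase turns a bound $L$ on $\Gamma$ into the bound $C+3+\log(1+L)$. After $O(\log^*k)$ phases, the bound is an absolute constant $L_0$. These phases use $O(nk\log^*k)$ measurements. They fail with probability $O(e^{-k}\log^*k)$, which is below $0.1$ since $k\ge k_0$.

By Claim~\ref{cla:randomnet}, the random points give a $1/4$-net in every $V_j$, except with probability $me^{-2k}\le0.1$. There are $e^{O(k)}$ points in total, so \textsc{Sense} uses $O(nk\delta^{-2})$ measurements. With probability $0.9$, its output satisfies $|v^\top(A-A_\star)v|\le\delta/2$ on all the nets. Fact~\ref{fact:net} then gives Eq.~\eqref{eq:goal}. The running time is polynomial in $n$, $\delta^{-1}$ and the numbers of players and points.
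\end{proof}

\section{Lower bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $\delta_0>0$ such that for all $n,m,k$ and $\delta\le\delta_0$,
\[
\Q(n,m,k,\delta)=\Omega\big(\min\{mk^2,\ n^2,\ n\delta^{-2}(k+\log m)\}\big).
\]
This holds even if $\frac12I\preceq A_\star\preceq\frac32I$ and the algorithm may measure arbitrary linear functionals of $A_\star$.
\end{theorem}

\subsection{Hard distribution}

Let $d,r,N$ be positive integers such that $d$ divides $r$ and $2rN\le n$. Let $Z=(Z_1,\dots,Z_N)$ consist of independent standard Gaussian $r\times r$ matrices. We view $Z$ as a vector in $\R^D$, where $D=Nr^2$. Define
\[
A_Z=I+\frac1{12\sqrt r}\diag\left(\begin{pmatrix}0&Z_1\\Z_1^\top&0\end{pmatrix},\dots,\begin{pmatrix}0&Z_N\\Z_N^\top&0\end{pmatrix},0\right).
\]

Cut each $Z_b$ into $d\times d$ \emph{tiles}. There are $\tau=D/d^2$ tiles in total. Choose a tile, and choose $x,y\in\R^r$ with entries $\pm d^{-1/2}$ on its rows and columns, respectively, and zeros elsewhere. This defines a unit vector $\phi=xy^\top\in\R^D$, which we call a \emph{pattern}. It also defines a unit vector $u=(x,y)/\sqrt2\in\R^n$ on the coordinates of that block. They satisfy
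\begin{align}\label{eq:pattern}
u^\top A_Zu=1+\frac{\langle\phi,Z\rangle}{12\sqrt r}.
\end{align}
The \emph{tests} are the vectors $u$ for which the first nonzero entries of $x$ and $y$ are positive. There are $\tau4^{d-1}$ tests, and they give every pattern up to sign.

\begin{lemma}\label{lem:lower}
Let $\Lambda=d+\log\tau$ and $c_1=c_0^2/(8\cdot26^2)$. Suppose that $\log N\le2r$ and $r\le c_1\Lambda/\delta^2$. Suppose that an algorithm estimates all tests to relative error $\delta$, with probability $2/3$, whenever $\frac12I\preceq A_\star\preceq\frac32I$. Then it makes more than $D/200$ linear measurements.
\end{lemma}
\begin{proof}
Run the algorithm on $A_Z$. By Part 1 of Fact~\ref{fact:gauss}, we have $\frac12I\preceq A_Z\preceq\frac32I$ except with probability $Ne^{-8r}\le e^{-6}$. By Eq.~\eqref{eq:pattern}, the output then gives numbers $\wh z_\phi$ such that
\begin{align}\label{eq:success}
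|\langle\phi,Z\rangle-\wh z_\phi|\le18\delta\sqrt r\qquad\text{for all patterns }\phi,
\end{align}
with overall probability at least $\frac23(1-e^{-6})>\frac12$.

Suppose that there are at most $D/200$ measurements. Each is an affine function of $Z$. Condition on the random seed and on the answers, and let $U\subseteq\R^D$ be the span of the linear parts. Each measurement is determined by the earlier answers. So, by induction on the measurements, $Z$ is conditionally distributed as a fixed vector plus $P_{U^\perp}g$, where $g\sim N(0,I_D)$ and $P$ denotes orthogonal projection.

A uniformly random pattern has $\E[\phi\phi^\top]=I/D$. Hence $\E\|P_U\phi\|^2\le1/200$, and at least half of the patterns have $\|P_U\phi\|\le0.1$. Among these, take a maximal set $\mathcal P$ whose pairwise inner products are at most $1/2$.

Fix a pattern $\phi=xy^\top$. A pattern $\phi'=x'y'^\top$ with $\langle\phi,\phi'\rangle>1/2$ lies in the same tile and has $|\langle x,x'\rangle|>1/2$. By Hoeffding's inequality, such patterns form at most a fraction $2e^{-d/8}/\tau$ of all patterns. Maximality gives $|\mathcal P|\ge\tau e^{d/8}/4$, so $\log(4|\mathcal P|)\ge\Lambda/8$. The vectors $P_{U^\perp}\phi$ with $\phi\in\mathcal P$ have norms in $[0.9,1]$ and pairwise distances at least $0.8$.

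Let $p$ be the conditional probability of Eq.~\eqref{eq:success}. Two independent conditional copies of $Z$ both satisfy it with probability $p^2$. Their difference is distributed as $\sqrt2P_{U^\perp}g$. Hence
\[
p^2\le\Pr\Big[\max_{\phi\in\mathcal P}|\langle P_{U^\perp}\phi,g\rangle|\le26\delta\sqrt r\Big]\le\frac14,
\]
where the second step uses $26\delta\sqrt r\le c_0\sqrt{\Lambda/8}$ and Part 2 of Fact~\ref{fact:gauss}. So $p\le1/2$ always, a contradiction.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The case $n=1$ is trivial, so let $n\ge2$. Put $\ell=k+\log m$ and $\delta_0^2=c_1/16$. Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $\max\{x,1\}$. Set
\[
d_1=\lfloor k/2\rfloor_2,\qquad
r=\Big\lfloor\min\Big\{\frac n2,\ \frac{c_1\ell}{16\delta^2},\ d_1\sqrt m\Big\}\Big\rfloor_2,\qquad
N=\Big\lfloor\min\Big\{\frac n{2r},\ \frac{md_1^2}{r^2}\Big\}\Big\rfloor .
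\]
All three terms in the definition of $r$ are at least $d_1$, and $d_1\ge k/4$. So $d_1$ divides $r$, and $1\le N\le m$.

We have $D=Nr^2\ge\frac12\min\{nr/2,\,md_1^2\}$. Depending on which term defines $r$, the product $nr\ge2r^2$ is $\Omega(n^2)$, $\Omega(n\ell\delta^{-2})$ or $\Omega(mk^2)$. So $D$ is at least a constant times the claimed bound.

If the middle term defines $r$, then $2r\ge\ell\ge\log N$. Otherwise $N\le3$, and again $\log N\le2r$. It remains to choose $d$ so that the tests fit in $m$ subspaces of dimension at most $k$, and so that $\Lambda\ge\min\{r,\ell/16\}$. The latter condition implies $r\le c_1\Lambda/\delta^2$.

{\bf Case 1: $k\ge\log m$ or $D>\sqrt m$.} Take $d=d_1$, so that $\tau\le m$. If $k\ge2$, the tests of one tile lie in a subspace of dimension $2d_1\le k$. If $k=1$, each tile has just one test. Since $d\ge2\log d$, we have $\Lambda\ge\max\{d,\log D\}\ge\ell/8$.

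{\bf Case 2: $k<\log m$ and $D\le\sqrt m$.} Take $d=\min\{r,\lfloor\frac14\log m\rfloor_2\}$. There are $\tau4^{d-1}\le\sqrt m\cdot\sqrt m$ tests, and we give each its own line. Also $\Lambda\ge d\ge\min\{r,\frac18\log m\}\ge\min\{r,\ell/16\}$.

In both cases Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\appendix
\section*{Appendix}
\paragraph{Roadmap.}
Appendix~\ref{sec:necessary} shows that Theorem~\ref{thm:measure} needs both adaptivity and randomness. Appendix~\ref{sec:noise} extends it to noisy measurements.

\section{Adaptivity and randomness are necessary}\label{sec:necessary}

Both results concern $k=1$, and both allow arbitrary linear measurements. The first holds for every family of test vectors. Taking vectors $e_i+e_j$ with $i\le j$ gives the bound $\Omega(\min\{m,n^2\})$.

\begin{theorem}[Non-adaptive algorithms]
Fix $u_1,\dots,u_m$ and $\delta<1/3$. Suppose that a randomized non-adaptive algorithm succeeds with probability $2/3$ for every $A_\star\succ0$. Then it makes at least $\frac13\dim\mathrm{span}\{u_iu_i^\top\}$ measurements.
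\end{theorem}
\begin{proof}
Let $S$ be the span of the symmetric measurement matrices. It depends only on the random seed. We show that $\Pr[u_iu_i^\top\in S]\ge1/3$ for each $i$. Summing over a linearly independent subfamily then gives the bound on $\E[\dim S]$.

Rotate and scale so that $u_i=e_1$. Let $Z$ be uniform among the symmetric matrices with $Z_{11}=0$ and $\|Z\|_F\le1/2$. For $\lambda>0$ and $\beta\in\{0,1\}$, put
\[
J=\diag(1,\lambda,\dots,\lambda),\qquad A_{\beta,Z}=J(I+Z+\beta e_1e_1^\top)J\succ0 .
\]
The test value is $1+\beta$, so a correct output reveals $\beta$. Hence the total variation distance between the answers under $\beta=0$ and under $\beta=1$, averaged over the seed, is at least $1/3$ for every $\lambda$.

Fix a seed with $e_1e_1^\top\notin S$. There is a symmetric $Y\perp S$ with $Y_{11}=1$. The matrix $A_{1,Z}$ gives the same answers as
\[
A_{1,Z}-Y=A_{0,Z+\Delta},\qquad\Delta=e_1e_1^\top-J^{-1}YJ^{-1}.
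\]
Here $\Delta_{11}=0$, and $\Delta\to0$ as $\lambda\to\infty$. So the total variation distance between $Z$ and $Z+\Delta$ tends to zero, and so does the distance between the answers for this seed. By dominated convergence, the remaining seeds have probability at least $1/3$.
\end{proof}

\begin{theorem}[Deterministic algorithms]
For $\delta<1/4$, a deterministic adaptive algorithm needs $\Omega(\min\{m,n^2\})$ measurements on some instance.
\end{theorem}
\begin{proof}
We may assume $n\ge2$. Let $r=\lfloor\min\{\sqrt m,n/2\}\rfloor$, and use the tests $(e_i+e_{r+j})/\sqrt2$ for $i,j\in[r]$. Suppose that the algorithm makes at most $r^2/2$ measurements on $A_\star=I$.

For $Z\in\R^{r\times r}$, let $\wh Z$ be the matrix $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ padded with zeros. The matrices $Z$ for which all these measurements vanish on $\wh Z$ form a subspace of dimension at least $r^2/2$. Let $P$ be the orthogonal projection onto it. Since $\tr[P]\ge r^2/2$, some $Z=P(e_ie_j^\top)$ has $Z_{ij}=\|Z\|_F^2\in[1/2,1]$.

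The matrices $I\pm\wh Z/2$ are positive definite and give the same answers as $I$. Their values on test $(i,j)$ are $1\pm Z_{ij}/2$. The ratio of these values is at least $5/3>(1+\delta)/(1-\delta)$. So the output is wrong for one of the two matrices.
\end{proof}

\section{Noisy measurements}\label{sec:noise}

\begin{theorem}
There is a constant $c_2>0$ such that the guarantee of Theorem~\ref{thm:measure} can be achieved when each measurement returns any number in $(1\pm\eta)\|x\|_\star^2$, where $\eta\le c_2\delta/n$. The errors may depend on the entire past.
\end{theorem}

In particular, $O(\log(n/\delta))$ significant bits per measurement are enough, at any condition number.

\begin{proof}
Here $o(1)$ denotes a quantity that tends to zero with $c_2$, uniformly in the other parameters, and $C$ denotes absolute constants. We make two changes to the algorithm.
\begin{itemize}
\item To obtain $x^\top A_\star x'$, we first divide $x$ and $x'$ by their measured lengths, and then polarize. By the parallelogram law, the error is at most $2\eta\|x\|_\star\|x'\|_\star$.
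\item In \textsc{Frames}, we read the $s$ entries of $Gx$ in place of $y=A_\star Wx$. For $v$ in the span of $W$, we compute $v^\top y$ as $(W^+v)^\top Gx$. All other vectors fail the test in any case.
\end{itemize}

{\bf The ideal chain.} Frames are normalized by measured lengths, so $|G_{aa}-1|\le2\eta$. Redefine $B=G+J$, where $J=\diag(2-G_{aa})$ satisfies $\|J-I\|\le2\eta$. Then $B$ again has diagonal $2$. Let $x_t$ be the exact chain \eqref{eq:gibbs} for this $B$. Claim~\ref{cla:chain} holds with rate $(1-2\eta)/(2s)$, and $G-J\preceq GB^{-1}G\preceq G$. So Lemmas~\ref{lem:probe} and~\ref{lem:average} hold for this chain, with constants changed by $o(1)$.

{\bf Coupling.} The algorithm's values of $(Gx)_a$ and $(Bx)_a$ have error at most $C\eta\|B^{1/2}x\|$. Let $\wt x_t$ be the chain that it computes, with the same $a_t$ and $\xi_t$. Put $\Delta_t=B^{1/2}(\wt x_t-x_t)$. Then
\[
\Delta_t=\Pi_t\Delta_{t-1}+\theta_tp_{a_t},\qquad|\theta_t|\le C\eta(\|z_{t-1}\|+\|\Delta_{t-1}\|).
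\]
The two summands are orthogonal. The index $a_t$ is independent of $\Delta_{t-1}$, and $\E\|z_{t-1}\|^2\le s$. Hence
\[
\E\|\Delta_t\|^2\le\Big(1-\frac1{3s}+C\eta^2\Big)\E\|\Delta_{t-1}\|^2+C\eta^2s .
\]
Since $s=O(n)$, we get $\E\|\Delta_t\|^2\le C\eta^2s^2$ for all $t$.

Let $v$ lie in the span of $W$, with $c=W^+v$, $b=\|v\|_\star^2$ and $h=\|c\|^2$. The computed value of $c^\top Gx_t$ or $c^\top Bx_t$ differs from the ideal value by at most
$(c^\top Bc)^{1/2}\|\Delta_t\|+C\eta\sqrt{sh}\,(\|z_t\|+\|\Delta_t\|)$.
So its mean squared error is at most
\begin{align}\label{eq:noise}
C\eta^2s^2(b+h)=o(1)\cdot\delta^2(b+h).
\end{align}

{\bf Learning the frame.} We now say that $v$ is served when $h\le b/2$, which is all that Theorem~\ref{thm:measure} uses. Noisy normalization changes $h$ by a factor within $1\pm\eta$. So the leave-one-out bound gives $h\le(1+\eta)\epsilon^3b$ for a player drawn from $\pi$, except with probability $2\epsilon$.

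By Eq.~\eqref{eq:noise}, the computed probe value is within $o(1)\sqrt{b+h}$ of the ideal value $X$, except with probability $o(1)$. On this event, a player with $h\le(1+\eta)\epsilon^3b$ fails only if $|X|\le(\epsilon+o(1))\sqrt b$. A player with $h>b/2$ passes only if $|X|\ge(\epsilon^{-1/2}-o(1))\sqrt h$. So the two bounds of Lemma~\ref{lem:one} grow by $o(1)$ and stay below $0.01$. The proof of Theorem~\ref{thm:frame} applies unchanged.

{\bf The estimates.} We have $\tr[A_\star H]=O(n)$. The frame built from the measured lengths of the $r_a$ still has $O(n)$ columns and satisfies $WW^\top\succeq H$. So $\|c_i\|^2\le b_i$ as before, and $c_i^\top Bc_i$ is within $2\eta b_i$ of $b_i+\|c_i\|^2$.

By Eq.~\eqref{eq:noise} and the triangle inequality, the computed $Y(c_i)$ is within $o(1)\delta\sqrt{b_i}$ of the ideal one, except with probability $o(1)$. Hence each chain estimates $b_i$ to within $(0.7+o(1))\gamma b_i$ with probability at least $0.9-o(1)$, given the past. Azuma's inequality gives $|\wh b_i-b_i|\le\gamma b_i$ for all the medians, except with probability $\zeta/3$. The remaining steps use no measurements.
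\end{proof}

\end{document}
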